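# Spherical Codes Determine the Size of Error-Bounded Monotonic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\delta$-error-bounded monotonic graph ($\delta$-EMG) is a proximity graph on which greedy search returns a $(1/\delta)$-approximate nearest neighbor for every query and every start node. Xiang et al. bound its expected out-degree by $O(\ln n)$ for uniform data. They also prove a top-$k$ guarantee, conditional on the search meeting a suitable local optimum. We remove both assumptions and determine the optimal out-degree up to a factor polynomial in the dimension.

Let $A$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise distances greater than $\sqrt{1-\delta}$. For all $d$ and $\delta$, every dataset has a $\delta$-EMG of maximum out-degree $O(d^2A)$, and some datasets require out-degree $A$. In fixed dimension this gives the tight bound $\Theta((1-\delta)^{-(d-1)/2})$. For fixed $\delta$ it shows that the worst-case index size has the same exponential growth in $d$ as spherical codes.

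On every $\delta$-EMG, beam search of width $k$ is error-bounded for top-$k$ queries, with no side condition. For fixed $\delta$, a further factor $O(\log^2 n)$ in the degree makes $O(k+\log^3 n)$ expansions sufficient.

## 1 Introduction

Graph indexes answer approximate nearest neighbor (ANN) queries by walking toward the query along stored edges. Xiang et al. [1] proposed the $\delta$-EMG to bound the error of every returned point. Their main claim is a $(1/\delta)$-approximation for top-$k$ search in $O(n\ln n)$ space.

This claim has two restrictions. First, the top-$k$ bound [1, Theorem 4] requires a local optimum among the candidates that are not returned. No such node exists when the true $k$-th distance exceeds $1/\delta$ times the first. Second, the space bound [1, Lemma 2] is an expectation over uniform data, and it hides the dependence on $d$ and $\delta$. Other constructions have worst-case bounds, but to our knowledge none of them determines that dependence.

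Write $\varepsilon=1-\delta$, and let $A$ be the largest size of a spherical code in $\mathbb R^d$ with minimum distance greater than $\sqrt\varepsilon$. **We show that every dataset has a single graph of maximum out-degree $O(d^2A)$ on which width-$k$ beam search is $\delta$-error-bounded for every $k$, query and start node. Out-degree $A$ is necessary for this property.** The hidden constant is absolute.

The main step is geometric. At a node $u$, consider a query $q$ and a data point $v$ that is much closer to $q$ than $u$ is. Label this pair by the bisector of the angle $\angle quv$. If two labels are within distance $\sqrt\varepsilon$, then one of the two data points improves on $u$ for both queries. The threshold $\sqrt\varepsilon$ is exact. This matters because losing a constant factor in the threshold would cost a factor exponential in $d$.

Our contributions are as follows.

**Index size.** The optimal worst-case out-degree lies between $A$ and $O(d^2A)$ (Theorems 1 and 2). For fixed $\delta$, the optimal worst-case number of edges is $n\min\{n,A\}$ up to a factor $O(d^2)$. For fixed $d$, the upper bound removes the logarithmic factor from Clarkson's bound [3], and with it all dependence on the spread. Pairwise occlusion rules, including that of [1], can need the square of the optimal degree in that regime.

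**Guarantees.** Every $\delta$-EMG supports error-bounded top-$k$ search (Theorem 4). A stopping parameter $\alpha\ge1$ improves $\delta$ to $\delta+(\alpha-1)(1+\delta)/2$, and this is sharp.

**Algorithms.** A randomized polynomial-time algorithm attains the degree bound up to a factor $O(\ln(2/\varepsilon))$ (Theorem 3). For fixed $\delta$, a version with shortcut edges answers a query with $kA\cdot\mathrm{poly}(d,\log n)$ distance computations (Theorem 5).

The paper is theoretical and reports no experiments.

## 2 Related Work

### 2.1 Non-Graph-Based ANN Search

Approximate Voronoi diagrams give logarithmic query time in fixed dimension [16]. The exponent $(d-1)/2$, common in this area, comes from the approximation of convex bodies by Dudley and by Bronshtein and Ivanov [17]. They sample a boundary by position and normal direction together. Our bisector is a scale-invariant version of that idea.

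### 2.2 Graph-Based ANN Search

**Worst-case constructions.** Let $\Delta$ be the spread of the data, and let $d$ be fixed. Arya and Mount [2] choose neighbors in $O(\varepsilon^{-(d-1)})$ cones around each node. Clarkson [3] approximates Voronoi cells and obtains $O(n\varepsilon^{-(d-1)/2}\log(\Delta/\varepsilon))$ edges. Indyk and Xu [4] bound the degree of slow-preprocessing DiskANN by $\varepsilon^{-O(d)}\log\Delta$. Recent constructions [5, 6, 7] combine $n\varepsilon^{-O(d)}$ edges with fast queries. We do not improve their running times as functions of $n$.

**Queries from the dataset and random data.** For queries in the dataset, the MRNG [8] has degree bounded by the kissing number. This corresponds to $\delta=0$ in our bound. High-dimensional bounds for such queries appear in [9, 10], and random spherical data is studied in [11].

**Top-$k$ guarantees.** Gollapudi et al. [12] analyze beam search on $a$-reachable graphs, in which some edge reduces the distance to any target by a factor $a$. Al-Jazzazi et al. [13] analyze a distance-based stopping rule on navigable graphs. Agrawal and Shiragur [14] combine the two and obtain the tight factor $(a+1)/(a\alpha-1)$.

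With $\delta=(a-1)/(a+1)$, Theorem 4 gives this same factor in Euclidean space. What is new is that reachability is unnecessary: the top-1 guarantee alone implies it. We need this generality because our graphs need not satisfy any pairwise pruning rule. The link between beam search and connectivity near the query was observed in [15].

## 3 Preliminaries

Throughout, $V\subset\mathbb R^d$ consists of $n\ge2$ distinct points, $d\ge2$, $\delta\in(0,1)$, and $1\le k\le n$. Hidden constants are absolute unless stated otherwise.

| Notation | Description |
|---|---|
| $\varepsilon$, $s$ | $1-\delta$ and $(1+\delta)/2$ |
| $A_d(\sigma)$ | Largest number of unit vectors in $\mathbb R^d$ with pairwise inner products less than $\sigma$ |
| $A$ | $A_d(s)$, which agrees with the definition in Section 1 |
| $\mu(\rho)$ | Normalized measure of a cap of angular radius $\rho$ in $S^{d-1}$ |
| $v_{(i)}$ | The $i$-th nearest point of $V$ to the query $q$ |

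### 3.1 Error-Bounded ANN Search

**Definition 1** ([1]). A result $r_{(1)},\dots,r_{(k)}$, sorted by distance to $q$, is *$\delta$-error-bounded* if $\|q-r_{(i)}\|\le\|q-v_{(i)}\|/\delta$ for all $i$.

The *greedy walk* moves to the out-neighbor closest to $q$ for as long as this strictly reduces the distance.

**Definition 2.** A directed graph on $V$ is a *$\delta$-EMG* if, whenever $u,v\in V$ and $q\in\mathbb R^d$ satisfy $\|q-v\|<\delta\|q-u\|$, some out-neighbor of $u$ is strictly closer to $q$ than $u$ is.

This is the one-step form of the definition in [1]. It holds exactly when the greedy walk is $\delta$-error-bounded for every query and start node. With $u$ at the origin, completing the square as in [1] gives
$$\|q-v\|<\delta\|q\|\iff\Big\|q-\frac{v}{1-\delta^2}\Big\|<\frac{\delta\|v\|}{1-\delta^2}.\tag{1}$$

### 3.2 Spherical Codes and Random Samples

Let $\theta=\arccos\sigma$. The usual covering and packing arguments, and the inequality $\sin tx\le t\sin x$, give
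$$\frac1{\mu(\theta)}\le A_d(\sigma)\le\frac1{\mu(\theta/2)},\qquad \mu(t\rho)\le t^{d-1}\mu(\rho)\quad(t\ge1,\ t\rho\le\pi).\tag{2}$$
Since also $\mu(\theta)\le\sin^{d-1}\theta$ for $\theta\le\pi/2$, we obtain
$$\varepsilon^{-(d-1)/2}\le A\le(2\pi)^{d-1}\varepsilon^{-(d-1)/2}.\tag{3}$$
For fixed $\delta$, the Kabatiansky–Levenshtein bound [18] improves the upper estimate to $(1.75/\varepsilon)^{d/2+o(d)}$.

We use two published results.

**Fact 1** (Motzkin–Straus [19]). If a finite graph has clique number at most $b$, then two independent draws from any distribution on its vertices are adjacent with probability at most $1-1/b$.

**Fact 2** (net theorem [20]). There is an absolute constant $c_0$ with the following property. Consider a family of VC-dimension at most $h$ on a finite probability space, and let $r\ge2$ and $0<\eta\le1/2$. A sample of at least $c_0r(h\ln r+\ln(1/\eta))$ independent draws meets every member of measure at least $1/r$, with probability at least $1-\eta$.

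## 4 How Sparse Can a $\delta$-EMG Be?

### 4.1 Demands and Their Axes

Out-neighbors can be chosen separately for each node. Fix a node $u$, translate it to the origin, and let $X\subseteq V\setminus\{u\}$ be nonempty. We include a margin parameter $\tau\in[0,\varepsilon/4]$, which is needed only in Section 6. Put
$$s_\tau=\frac{s}{1-\tau}\le1-\frac\varepsilon4,\qquad A_\tau=A_d(s_\tau).$$

**Definition 3.** A *demand* is a pair $(q,v)\in\mathbb R^d\times X$ with $\|q-v\|<\delta\|q\|$. Its *axis* is the unit vector in the direction of $q/\|q\|+v/\|v\|$. A point $w$ *serves* the demand if
$$2q\cdot w>\|w\|^2+\tfrac{\tau\varepsilon}{2}\|v\|\|w\|.\tag{4}$$
A set serves a demand if one of its points does. Two demands are *close* if their axes have inner product at least $s_\tau$.

For $\tau=0$, inequality (4) says that $w$ is closer to $q$ than $u$ is. Thus Definition 2 asks that the out-neighbors of $u$ serve all demands, with $X=V\setminus\{u\}$ and $\tau=0$.

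**Lemma 1.** If $(q_1,v_1)$ and $(q_2,v_2)$ are close, then $v_2$ serves $(q_1,v_1)$ or $v_1$ serves $(q_2,v_2)$. In particular, $v$ serves $(q,v)$.

*Proof.* Let $e_i=q_i/\|q_i\|$ and $y_i=v_i/\|v_i\|$, and let $\varphi_i$ be the angle between them. Put $x_i=\|v_i\|/(2\|q_i\|)$ and $a=(\varphi_1+\varphi_2)/2$.

*Step 1: each demand separately.* The triangle inequality gives $\varepsilon/2<x_i<s$. Squaring $\|q_i-v_i\|<\delta\|q_i\|$ gives
$$\cos\varphi_i>x_i+\frac{1-\delta^2}{4x_i}.$$
Hence $\varphi_i<\pi/2$, and the axis is well defined. The last summand exceeds $\varepsilon/2$, so
$$\cos^2\varphi_i>x_i^2+\frac{1-\delta^2}{2}+\frac{\varepsilon^2}{4}=x_i^2+1-s^2.$$
That is, $x_i^2<s^2-\sin^2\varphi_i$.

With $\theta_0=\arccos s$, we have $s^2-\sin^2\varphi=\cos(\theta_0+\varphi)\cos(\theta_0-\varphi)$. This function is log-concave on $[0,\arcsin s)$. Therefore
$$x_1x_2<s^2-\sin^2a.\tag{5}$$

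*Step 2: the cross terms.* Let $m_1,m_2$ be the axes, and write $\kappa=m_1\cdot m_2=\cos\psi\ge s_\tau$. Put $c_{12}=e_1\cdot y_2$ and $c_{21}=e_2\cdot y_1$. We claim that
$$c_{12}>0,\qquad c_{21}>0,\qquad c_{12}c_{21}\ge\kappa^2-\sin^2a.\tag{6}$$

Let $C_i=\cos(\varphi_i/2)$ and $S_i=\sin(\varphi_i/2)$. There are unit vectors $n_i\perp m_i$ with
$$e_i=C_im_i+S_in_i,\qquad y_i=C_im_i-S_in_i.$$
Choose a unit vector $t_1\perp m_1$ with $m_2=\kappa m_1+\sin\psi\,t_1$, and set $t_2=-\sin\psi\,m_1+\kappa t_1$. Decompose $n_i=\xi_it_i+n_i'$, where $n_i'$ is orthogonal to $m_1$ and $t_1$. Let $\zeta_i=\|n_i'\|$, so that $\xi_i^2+\zeta_i^2=1$.

Expanding gives $c_{12}=P+Q$ and $c_{21}=P-Q$, where
$$P=\kappa C_1C_2-S_1S_2\,n_1\cdot n_2,\qquad Q=\sin\psi\,(S_1C_2\xi_1+C_1S_2\xi_2).$$
Put $D=S_1S_2\zeta_1\zeta_2\in[0,1/2]$. Since
$$n_1\cdot n_2\le\kappa\xi_1\xi_2+\zeta_1\zeta_2\le\kappa+(1-\kappa)\zeta_1\zeta_2,$$
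we have
$$P\ge\kappa\cos a-(1-\kappa)D>0.$$
For the last inequality, note that $\kappa>1/2\ge D$. Also $\sin a<s\le\kappa$, so $\cos a>\sqrt{1-\kappa^2}\ge1-\kappa$.

The planar vector $S_1C_2(\xi_1,\zeta_1)+C_1S_2(\xi_2,\zeta_2)$ has length at most $S_1C_2+C_1S_2=\sin a$. By the AM–GM inequality, the square of its second coordinate is at least $4C_1C_2D$. Hence
$$Q^2\le(1-\kappa^2)(\sin^2a-4C_1C_2D).$$
Combining the two estimates,
$$P^2-Q^2\ge\kappa^2-\sin^2a+(1-\kappa)D\,\big[4(1+\kappa)C_1C_2-2\kappa\cos a\big].$$
The bracket is nonnegative because $C_1C_2\ge\cos a>0$. Thus $P^2-Q^2\ge\kappa^2-\sin^2a>0$. Together with $P>0$, this proves (6).

*Step 3: conclusion.* By (5), (6) and $(1-\tau)\kappa\ge s$,
$$(1-\tau)^2c_{12}c_{21}>x_1x_2.\tag{7}$$
In particular, $c_{12}\ge c_{12}c_{21}>x_1\varepsilon/2$.

Suppose $v_2$ does not serve $(q_1,v_1)$. Dividing the negation of (4) by $2\|q_1\|\|v_2\|$ gives
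$$c_{12}\le x_1\frac{\|v_2\|}{\|v_1\|}+\tau\frac{x_1\varepsilon}2,\qquad\text{so}\qquad(1-\tau)c_{12}\le x_1\frac{\|v_2\|}{\|v_1\|}.$$
If $v_1$ also failed to serve $(q_2,v_2)$, the symmetric inequality would hold. The product of the two would contradict (7). ∎

### 4.2 The Upper Bound

Lemma 1 does not say which of the two points serves both demands, so keeping a maximal set of separated axes is not enough. We first find a fractional solution and then round it.

For demands $i=(q_i,v_i)$ and $j$, write $i\to j$ if they are close and $v_i$ serves $j$. The next lemma is the fractional domination bound of Harutyunyan, Le, Newman and Thomassé [21], applied to this relation. We include a short proof.

**Lemma 2.** Let $W$ be a finite nonempty set of demands in which at most $b$ demands are pairwise not close. There are weights $p_i\ge0$ on $W$, of total $2b$, such that $\sum_{i\to j}p_i\ge1$ for every $j\in W$. One may always take $b=A_\tau$.

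*Proof.* Draw $i,j$ independently from any distribution $\pi$ on $W$. By Fact 1 they are close with probability at least $1/b$. By Lemma 1 and symmetry, $\Pr[i\to j]\ge1/(2b)$. So some $i$ satisfies $\pi\{j:i\to j\}\ge1/(2b)$.

The minimax theorem now gives a distribution $p'$ with $p'\{i:i\to j\}\ge1/(2b)$ for all $j$. Take $p=2bp'$. Finally, the axes of demands that are pairwise not close have inner products less than $s_\tau$, so there are at most $A_\tau$ of them. ∎

We round using VC-dimension, as Alon et al. [22] did for tournaments. A direct use of Fact 2 would lose a factor $\ln A_\tau$, which is unbounded as $\delta\to1$. We avoid this by applying Fact 2 in small caps and repairing the few caps where it fails.

**Theorem 1.** There is a subset of $X$ of size $O(d^2A_\tau)$ that serves every demand. In particular, every dataset has a $\delta$-EMG of maximum out-degree $O(d^2A)$.

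*Proof.* The *range* of a demand is the set of points of $X$ that serve it. Under the map $w\mapsto(w,\|w\|^2,\|w\|)$, ranges are cut out by homogeneous halfspaces of $\mathbb R^{d+2}$. Their VC-dimension is therefore at most $d+2$.

Choose one demand for each distinct range. It suffices to serve this finite set $W$. Below, drawing a demand $(q,v)$ means selecting the point $v$.

*Classes.* Let $\theta=\arccos s_\tau$. Let $Z$ be a maximal set of unit vectors with pairwise angles greater than $\theta/2$. By (2),
$$|Z|\le1/\mu(\theta/4)\le4^dA_\tau.$$
Assign each demand of $W$ to some $z\in Z$ within angle $\theta/2$ of its axis. Call the resulting classes $W_z$, and ignore the empty ones.

Any two demands of one class are close. Lemma 2 with $b=1$ and Fact 2 with $r=2$ show that
$$\text{each class can be served by }O(d)\text{ points.}\tag{8}$$

*Local weights.* Let $p$ be the weights of Lemma 2 for all of $W$, with total $2A_\tau$. Let $W_z^+$ consist of the demands of $W$ whose axes are within angle $3\theta/2$ of $z$, and let $p_z=p(W_z^+)$. If $j\in W_z$ and $i\to j$, then $i\in W_z^+$. In particular, $p_z\ge1$.

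By packing, each demand lies in at most $\mu(7\theta/4)/\mu(\theta/4)\le7^d$ of the sets $W_z^+$. Hence $\sum_zp_z\le2\cdot7^dA_\tau$. Call a class *heavy* if $p_z>7^d$. There are at most $2A_\tau$ heavy classes.

*Sampling.* Let $\lambda=c_1d^2$ for a large absolute integer $c_1$. Draw $2\lambda A_\tau$ demands independently from $p/(2A_\tau)$.

Fix a class $W_z$ that is not heavy. The number of draws in $W_z^+$ has mean $\lambda p_z$. By the Chernoff bound, it is at least $\lambda p_z/2$ except with probability $e^{-\lambda/8}\le4^{-d}$.

Conditioned on their number, these draws are independent with distribution $p/p_z$ on $W_z^+$. One such draw serves any given $j\in W_z$ with probability at least $1/p_z$. For large $c_1$,
$$\lambda p_z/2\ge c_0\cdot2p_z\big((d+2)\ln(2\cdot7^d)+d\ln4\big).$$
So Fact 2 applies with $r=2p_z$ and $\eta=4^{-d}$. Altogether, the sample serves all of $W_z$ except with probability $2\cdot4^{-d}$.

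Some sample therefore fails on at most $2\cdot4^{-d}|Z|\le2A_\tau$ classes that are not heavy. Serve these classes and the heavy ones using (8). The total number of points is at most $2\lambda A_\tau+4A_\tau\cdot O(d)=O(d^2A_\tau)$. ∎

### 4.3 Lower Bounds

To bound the total number of edges from below, we compare codes in adjacent dimensions. The proof uses the standard device of averaging a code over rotations.

**Lemma 3.** $A_d\big(s+\frac{\varepsilon}{32d}\big)=O(\varepsilon^{-1/2})\cdot A_{d-1}(s)$.

*Proof.* Write a unit vector as $(z\cos l,\sin l)$, with longitude $z\in S^{d-2}$ and latitude $l$. Put $b=1-s=\varepsilon/2$ and $l_0=1/(2\sqrt d)$. Consider the band $l_0\le l\le(1+\sqrt b)l_0$.

The latitude has density $\Theta(\sqrt d)\cos^{d-2}l$, and $\cos^{d-2}l\ge1/2$ in the band. So the band has measure $\Omega(\sqrt\varepsilon)$. Some rotation of any given code therefore places an $\Omega(\sqrt\varepsilon)$ fraction of its points in the band.

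If two points of the band have longitudes with $z\cdot z'\ge s$, their inner product is at least
$$s\cos(l-l')+b\sin l\sin l'\ge s-\tfrac12bl_0^2+\tfrac34bl_0^2=s+\frac{\varepsilon}{32d}.$$
Hence the longitudes of the code points in the band have pairwise inner products less than $s$. ∎

**Theorem 2.**

(a) For every $n>A$, there is an $n$-point dataset on which every $\delta$-EMG has a node of out-degree at least $A$.

(b) For every $n\ge2$, there is an $n$-point dataset on which every $\delta$-EMG has $\Omega(n\min\{n,\sqrt\varepsilon A\})$ edges.

*Proof.* Let $z_1,\dots,z_m$ be unit vectors with pairwise inner products less than $s$. Choose $t<1$ slightly larger than $1/(1+\delta)$, so that
$$1-t<\delta t\qquad\text{and}\qquad 2t\,z_i\cdot z_j<1\quad(i\ne j).$$

(a) Take $m=A$. The dataset consists of the origin, the $z_i$, and distant padding points. For $q=tz_i$, we have $\|q-z_i\|<\delta\|q\|$, and $z_i$ is the only point closer to $q$ than the origin. So the origin needs an edge to every $z_i$.

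(b) Take $m=\min\{\lfloor n/2\rfloor,A_{d-1}(s)\}$ and $z_i\in\mathbb R^{d-1}$. The dataset consists of the points $(z_i,0)$ and $n-m$ distinct points $u_j=(0,h_j)$ with $h_j^2<\delta^2t^2-(1-t)^2$.

The query $(tz_i,h_j)$ has distance $t$ from $u_j$ and distance less than $\delta t$ from $(z_i,0)$. Its distance from every other data point exceeds $t$. All $m(n-m)$ edges from the $u_j$ to the code are therefore forced. By Lemma 3, $A_{d-1}(s)=\Omega(\sqrt\varepsilon A)$. ∎

**Pairwise occlusion is suboptimal.** The rule of [1] omits $(u,v)$ only if a single neighbor $w$ serves all demands $(q,v)$, with $\tau=0$ [1, Lemma 1]. Take $u=0$ and unit vectors $v,w$. By (1), the infimum of $2q\cdot w$ over these demands is $2(v\cdot w-\delta)/(1-\delta^2)$. This is at least $1$ only if $\|v-w\|\le\varepsilon$.

Now surround the origin by a maximum code with distances greater than $\varepsilon$. Any such rule keeps all edges from the origin. By (3) with $\varepsilon^2$ in place of $\varepsilon$, there are at least $\varepsilon^{-(d-1)}$ of them. For fixed $d$, Theorem 1 uses only $O(\varepsilon^{-(d-1)/2})$.

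## 5 Algorithms for Sparse $\delta$-EMGs

### 5.1 Construction

We use the reweighting method of Clarkson and of Brönnimann and Goodrich [23], which Clarkson also applied to neighbor selection [3]. Lemma 2 supplies the bound on the output size.

> **Algorithm 1: Select the neighbors of $u$ from $X$.**
> For $g=1,2,4,\dots$, give every point of $X$ weight $\omega=1$. Repeat the following steps while at most $6g\ln n$ doublings have been made for this $g$.
> 1. Form $N$ from $\lceil c_2dg\ln(2g)\rceil$ independent draws proportional to $\omega$, where $c_2$ is a large absolute constant.
> 2. If $N$ serves every demand, return $N$. Otherwise let $\Gamma$ be the range of an unserved demand.
> 3. If $\omega(\Gamma)<\omega(X)/(2g)$, double all weights in $\Gamma$.

Step 2 is a convex problem. For fixed $v$, the points $q$ for which (4) fails for all $w\in N$ form a polyhedron. We test whether it meets the ball (1) by finding its point nearest to the center of the ball. This takes one convex quadratic program for each $v\in X$.

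**Theorem 3.** Algorithm 1 returns $O(d^2\ln(2/\varepsilon)A_\tau)$ points that serve every demand, after $O(n\ln n)$ iterations in expectation.

*Proof.* By Fact 2, with probability at least $1/2$ the sample meets every range of relative weight at least $1/(2g)$. In that case the iteration returns or makes a doubling. Each value of $g$ therefore takes $O(g\ln n)$ expected iterations.

Suppose $g\ge\min\{2A_\tau,n\}$. Then there are weights $p$ on $X$, of total at most $g$, that give every range weight at least $1$. To get them, use unit weights or move the weight of each demand $(q,v)$ in Lemma 2 to $v$.

After $j$ doublings we have $\sum_wp_w\log_2\omega(w)\ge j$, and so
$$2^{j/g}\le\max_w\omega(w)\le\omega(X)\le ne^{j/(2g)}.$$
This gives $j<6g\ln n$, so the loop for this $g$ can end only by returning.

The final $g$ is thus at most $2\min\{2A_\tau,n\}$. The output has size $O(dA_\tau\ln A_\tau)$, and $\ln A_\tau=O(d\ln(2/\varepsilon))$ by (2). ∎

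**Complexity of Algorithm 1.** Building the whole graph takes $O(n^3\ln n)$ convex quadratic programs in expectation. For $\tau=0$ and rational input, each is solvable in polynomial time [24]. The construction is therefore polynomial even when $d$ is part of the input, although it is slower than that of [1].

### 5.2 Top-$k$ Search

The search below is standard. A node is *discovered* once its distance to $q$ has been computed. *Expanding* a node discovers all of its out-neighbors. Ties in distance are broken by order of discovery.

> **Algorithm 2: Top-$k$ search with parameter $\alpha\ge1$.**
> 1. Discover the start node.
> 2. Expand the closest discovered node that is not yet expanded.
> 3. Let $R$ be the $k$ closest discovered nodes, and let $r$ be their largest distance to $q$.
> 4. Return $R$ if $|R|=k$, all of $R$ is expanded, and every discovered node at distance less than $\alpha r$ is expanded. Otherwise go to step 2.

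For $\alpha=1$ this is beam search of width $k$, since a node that leaves $R$ never returns and can be discarded. For $\alpha>1$ it is the adaptive rule of [13]. Algorithm 3 of [1] also stops in a state satisfying step 4, provided its candidate list is not truncated.

The analysis rests on a connectivity property. Its proof adapts the classical shrinking-disk argument for Delaunay graphs.

**Lemma 4.** In a $\delta$-EMG, let $u,v\in V$ and $c\in\mathbb R^d$ satisfy $\|c-u\|\le\rho$ and $\|c-v\|<\delta\rho$. Then there is a directed path from $u$ to $v$ whose nodes after the first are at distance less than $\rho$ from $c$.

*Proof.* For $t\in[0,1]$, let $B_t$ be the closed ball with center $c_t=v+t(c-v)$ and radius $t\rho$. If $t<t'$, then $B_t$ lies in the interior of $B_{t'}$.

For a node $x\ne v$ in $B_1$, let $t>0$ be the least parameter with $x\in B_t$. Then $x$ is on the boundary of $B_t$, so
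$$\|c_t-v\|=t\|c-v\|<\delta t\rho=\delta\|c_t-x\|.$$
Definition 2, applied to the query $c_t$, gives an out-neighbor of $x$ in the interior of $B_t$. That neighbor has a smaller least parameter. Since $V$ is finite, repeating this step reaches $v$. ∎

In particular, a $\delta$-EMG is strongly connected, so Algorithm 2 terminates.

For $0<\beta\le1$, call $R$ *$\beta$-complete* if it contains every data point at distance less than $\beta r$ from $q$. Such a result is $\beta$-error-bounded. Indeed, if $v_{(1)},\dots,v_{(i)}$ all lie in $R$, then the $i$-th distance is exact. Otherwise $\|q-v_{(i)}\|\ge\beta r\ge\beta\|q-r_{(i)}\|$.

**Theorem 4.** Run Algorithm 2 on any $\delta$-EMG, with any query, start node and $k$. Put
$$\delta_\alpha=\delta+\tfrac12(\alpha-1)(1+\delta).$$

(a) The result is $\min\{1,\delta_\alpha\}$-complete. In particular, width-$k$ beam search is $\delta$-error-bounded, and the result is exact when $\alpha\ge(3-\delta)/(1+\delta)$.

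(b) Suppose the $H$-th node of the greedy walk is within distance $\|q-v_{(1)}\|/\delta$ of $q$. Then $R$ is $\delta$-complete once $H+k-1$ expansions have been made.

(c) When $\delta_\alpha<1$, the approximation factor $1/\delta_\alpha$ is attained for $k=1$.

*Proof.* (a) Let $v\in V$ satisfy $\|q-v\|<\delta_\alpha r$, and put $t=(\alpha-1)r/2$. Let $c$ be the point of the segment $qv$ at distance $\min\{t,\|q-v\|\}$ from $q$. Since $\delta_\alpha r-t=\delta(r+t)$, we have $\|c-v\|<\delta(r+t)$. Any $u\in R$ has $\|c-u\|\le r+t$.

Lemma 4 gives a path from $u$ to $v$ whose later nodes are at distance less than $r+2t=\alpha r$ from $q$. The node $u$ is expanded. By induction along the path and the stopping rule, every node on the path is discovered and expanded. So $v$ is discovered, and it belongs to $R$ if $\|q-v\|<r$.

(b) The first $H$ expansions follow the greedy walk, with ties broken in the same way. Let $u$ be its $H$-th node. Consider any time at which at least $H+k-1$ expansions have been made, and fix the current $R$ and $r$.

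Suppose some $v\notin R$ has $\|q-v\|<\delta r$. Then $v$ is undiscovered, and $\|q-u\|\le\|q-v\|/\delta<r$. By Lemma 4, there is a path from $u$ to $v$ all of whose nodes are closer to $q$ than $r$.

Before each of expansions $H,\dots,H+k-1$, the first unexpanded node of this path has been discovered. So these expansions select $k$ distinct nodes closer than $r$. This contradicts the definition of $r$.

(c) We use the three-point configuration of [14]. On a line, place $u=-1$, $v=\delta_\alpha$ and $w=\alpha$, and include every edge except $(u,v)$. We have $\|w-u\|=2\|v-u\|/(1+\delta)$. By (1), every query $q$ with $\|q-v\|<\delta\|q-u\|$ is then closer to $w$ than to $u$, so the graph is a $\delta$-EMG. Started at $u$ with $q=0$, the search returns $u$, at distance $1$. The nearest distance is $\delta_\alpha$. ∎

Thus width-$k$ beam search is $\delta$-error-bounded for all $k$, queries and start nodes if and only if the graph is a $\delta$-EMG. With Theorems 1 and 2, this proves the statement in bold in Section 1.

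## 6 Algorithms for $\delta$-EMGs with Shortcuts

A sparse $\delta$-EMG can have long greedy walks. We now shorten them while keeping the dependence on $A$ linear. In this section $\delta$ is fixed, and hidden constants may depend on it.

### 6.1 Construction

If $n\le A$, use the complete graph. Otherwise $d=O(\log n)$ by (3). Set
$$\tau=\frac{\varepsilon}{64d},\qquad\gamma=\frac{\tau\varepsilon^2}{4},\qquad\Lambda=\frac{4n}\gamma.$$
Then $s_\tau\le s+\varepsilon/(32d)$. Lemma 3 and $A_{d-1}(s)\le A$ give $A_\tau=O(A)$.

To avoid dependence on the spread, we combine single-linkage clustering, as in [16], with the power-of-two pointers of Chord [25]. Let $U(x,y)$ be the least possible length of the longest step in a sequence of data points from $x$ to $y$. This is an ultrametric, and
$$U(x,y)\le\|x-y\|\le nU(x,y).$$
Any two closed $U$-balls are nested or disjoint. We can therefore number the nodes $1,\dots,n$ so that every such ball is an interval.

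The *fingers* of $u$ are those nodes $u\pm2^j$, $j\ge0$, that exist. Its set of *scales* $\Sigma(u)$ consists of the numbers $2^i$, $i\in\mathbb Z$, that lie in $[U(u,f)/\Lambda,\ \Lambda U(u,f)]$ for some finger $f$. There are $O(\log^2n)$ scales.

Give $u$ an edge to each finger. For each $\rho\in\Sigma(u)\cup\{0\}$, also give it edges to the set supplied by Theorem 1 or Algorithm 1, with margin $\tau$ and
$$X=\{v\in V\setminus\{u\}:\|u-v\|\ge\rho\},$$
whenever this set is nonempty. The edges for $\rho=0$ make the graph a $\delta$-EMG.

### 6.2 Search

**Theorem 5.** For fixed $\delta$, every dataset has a $\delta$-EMG of maximum out-degree $O(d^2A\log^2n)$ with the following property. For every query, start node and $k$, beam search of width $k$ holds a $\delta$-error-bounded result after $O(k+\log^3n)$ expansions.

*Proof.* The case $n\le A$ is immediate, and otherwise the degree bound follows from the construction. Fix $q$, and let $v=v_{(1)}$. Call a node $u$ *far* if $\|q-v\|<\delta\|q-u\|$. By Theorem 4, it suffices to show that the greedy walk has $O(\log^3n)$ far nodes.

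A far node satisfies $\varepsilon\|q-u\|<\|u-v\|<2\|q-u\|$. Let $u^+$ be its successor on the walk. If $w$ serves $(q,v)$ at $u$, then dividing (4) by $\|q-u\|+\|q-w\|$ shows that $\|q-u\|-\|q-w\|>\gamma\|u-w\|$. Hence
$$\rho\in\Sigma(u),\ \ \rho\le\|u-v\|\quad\Longrightarrow\quad\|q-u^+\|<\|q-u\|-\gamma\rho.\tag{9}$$

*Step 1: for any $r>0$, the walk has $O(\log n)$ far nodes with distance to $q$ in $(r/2,r]$.*

Let $\rho^*$ be the power of two in $(\varepsilon r/4,\varepsilon r/2]$. Each node $u$ under consideration has $\rho^*<\|u-v\|$. By (9), at most $1+2/(\gamma\varepsilon)=O(\log n)$ of them have $\rho^*\in\Sigma(u)$. Call the others *slow*.

Let $J$ be the closed $U$-ball of radius $2r$ about $v$. It is an interval containing $v$ and every slow node $u$, so each such $u$ has a finger in $J$. Every finger $f\in J$ has $U(u,f)\le2r<\Lambda\rho^*$. Since $\rho^*\notin\Sigma(u)$, it follows that $\Lambda U(u,f)<\rho^*$.

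Let $h$ be the largest value of $U(u,f)$ over the fingers in $J$. Let $I(u)\subseteq J$ be the closed $U$-ball of radius $h$ about $u$. It has two properties.

- **The walk never returns to $I(u)$.** The power of two in $(\Lambda h/2,\Lambda h]$ belongs to $\Sigma(u)$ and is less than $\rho^*$. By (9), the step from $u$ gains more than $2nh$. All of $I(u)$ is within Euclidean distance $nh$ of $u$.
- **On each side of $u$, $I(u)$ contains at least half of the nodes of $J$.** This holds because it is an interval containing the outermost fingers in $J$. In particular, $|I(u)|>|J|/2$.

Let $u'$ be the next slow node after $u$. The balls $I(u)$ and $I(u')$ intersect, and $u'\notin I(u)$. So $I(u)\subset I(u')$.

Suppose $u'$ lies to the right of $I(u)$, and $J$ has $y\ge1$ nodes to the right of $I(u)$. Then $J$ has at most $(y-1)/2$ nodes to the right of $I(u')$. The same holds on the left, and neither count ever increases. So there are $O(\log n)$ slow nodes.

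*Step 2: progress in the numbering.*

Let $u$ be a far node on the walk, say with $u<v$. Let $f$ be its largest finger with $f\le v$, so that $v-f<(v-u)/2$. If $u^+$ is far, then
$$\varepsilon\|q-u^+\|<\|q-u^+\|-\|q-v\|\le\|q-f\|-\|q-v\|\le nU(f,v).$$
Apply Step 1 to $\lceil\log_2(2n/\varepsilon)\rceil$ successive halvings of the distance. This gives a bound $T=O(\log^2n)$, independent of $u$, such that every far node $x$ at least $T$ steps after $u$ satisfies
$$U(x,v)<2\|q-x\|<U(f,v).$$
The $U$-ball of radius $U(x,v)$ about $v$ is an interval that contains $x$ and $v$ but not $f$. Hence $x>f$. If $x<v$, it follows that $v-x<(v-u)/2$. The case $u>v$ is symmetric.

Now list every $T$-th far node of the walk. Among the listed nodes to the left of $v$, the gap to $v$ in the numbering halves each time. The same holds on the right. So the list has $O(\log n)$ entries, and the walk has $O(T\log n)=O(\log^3n)$ far nodes. ∎

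**Complexity of the search.** Stopping at this expansion budget uses $O\big((k+\log^3n)\,d^2A\log^2n\big)$ distance computations. On the dataset of Theorem 2(a), a single expansion of the origin costs at least $A$ in every $\delta$-EMG. For constant $k$ and $n>A$, the worst-case size and search cost are therefore both optimal among $\delta$-EMGs, up to factors polynomial in $d$ and $\log n$.

## 7 Conclusion

Every $\delta$-EMG supports error-bounded top-$k$ search, and the optimal worst-case out-degree of such a graph is a spherical code number up to a factor $O(d^2)$. Neither statement needs an assumption on the data, its spread or the query.

For fixed $\delta$, the lower bound also shows that a quadratic number of edges is unavoidable once $d$ is a large enough multiple of $\log n$. This applies to graphs that must succeed from every start node with beam width one. It does not rule out smaller indexes searched in other ways. We leave open whether the factor $d^2$ can be removed and whether these graphs can be built in near-linear time.

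## References

[1] L. Xiang, J. Feng, Z. Yin, Z. Li, D. Xue, H. Qin, R. Li, G. Wang. δ-EMG: A monotonic graph index for approximate nearest neighbor search. arXiv:2511.16921.

[2] S. Arya, D. Mount. Approximate nearest neighbor queries in fixed dimensions. SODA 1993.

[3] K. Clarkson. An algorithm for approximate closest-point queries. SoCG 1994.

[4] P. Indyk, H. Xu. Worst-case performance of popular approximate nearest neighbor search implementations: Guarantees and limitations. NeurIPS 2023.

[5] S. Lu, Y. Tao. Proximity graphs for similarity search: Fast construction, lower bounds, and Euclidean separation. arXiv:2509.07732.

[6] S. Har-Peled, B. Raichel, E. Robson. The road to the closest point is paved by good neighbors. arXiv:2509.23966.

[7] J. Giliberti, S. Har-Peled, J. Sauer, A. Vakilian. Graph-based nearest-neighbor search without the spread. arXiv:2602.06633.

[8] C. Fu, C. Xiang, C. Wang, D. Cai. Fast approximate nearest neighbor search with the navigating spreading-out graph. PVLDB 2019.

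[9] H. Diwan, J. Gou, C. Musco, C. Musco, T. Suel. Navigable graphs for high-dimensional nearest neighbor search: Constructions and limits. arXiv:2405.18680.

[10] M. Daliri et al. On worst-case guarantees for graph-based nearest-neighbor search. arXiv:2610.38133.

[11] K. Lu. Sharp limits of graph-based nearest neighbor search on the sphere. arXiv:2611.07603.

[12] S. Gollapudi, R. Krishnaswamy, K. Shiragur, H. Wardhan. Sort before you prune: Improved worst-case guarantees of the DiskANN family of graphs. ICML 2025.

[13] Y. Al-Jazzazi, H. Diwan, J. Gou, C. Musco, C. Musco, T. Suel. Distance adaptive beam search for provably accurate graph-based nearest neighbor search. NeurIPS 2025.

[14] V. Agrawal, K. Shiragur. Variants of beam search for DiskANN. arXiv:2611.26609.

[15] L. Prokhorenkova, A. Shekhovtsov. Graph-based nearest neighbor search: From practice to theory. ICML 2020.

[16] S. Har-Peled. A replacement for Voronoi diagrams of near linear size. FOCS 2001.

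[17] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974. E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. Siberian Math. J., 1975.

[18] G. Kabatiansky, V. Levenshtein. Bounds for packings on a sphere and in space. Probl. Inf. Transm., 1978.

[19] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math., 1965.

[20] D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete Comput. Geom., 1987. A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.

[21] A. Harutyunyan, T.-N. Le, A. Newman, S. Thomassé. Domination and fractional domination in digraphs. arXiv:1708.00423.

[22] N. Alon, G. Brightwell, H. Kierstead, A. Kostochka, P. Winkler. Dominating sets in k-majority tournaments. J. Combin. Theory B, 2006.

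[23] K. Clarkson. Algorithms for polytope covering and approximation. WADS 1993. H. Brönnimann, M. Goodrich. Almost optimal set covers in finite VC-dimension. Discrete Comput. Geom., 1995.

[24] M. Kozlov, S. Tarasov, L. Khachiyan. The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys., 1980.

[25] I. Stoica, R. Morris, D. Karger, M. F. Kaashoek, H. Balakrishnan. Chord: A scalable peer-to-peer lookup service for Internet applications. SIGCOMM 2001.
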